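\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\oms}{\{\!\!\{}
\newcommand{\cms}{\}\!\!\}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\DG}{\mathcal{DG}}
\newcommand{\HASH}{\mathrm{HASH}}
\newcommand{\AGG}{\mathrm{AGG}}
\newcommand{\UPD}{\mathrm{UPDATE}}
\newtheorem{proposition}{Proposition}

\title{A One-Induction Proof that HopeDGN Has\\ the Expressive Power of the 2-DWL Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic Graph Neural Networks (DyGNNs) are commonly compared by the inputs they can tell apart. The main theorem of Wang et al.\ (2024) says that their node-pair network, Global HopeDGN, is never more expressive than the 2-dimensional Dynamic Weisfeiler-Lehman (2-DWL) test, and is equally expressive when its component maps are injective. Their argument uses two inductions, each of which reverses a node pair without justification. We prove the whole theorem with one short induction. We record the agreements between two inputs as the arcs of a graph, and observe that the test and an injective network delete arcs by the same rule. Both halves of the theorem, and the missing reversal step, then follow from one chain of inclusions.
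\end{abstract}

\section{Introduction}
Graph Neural Networks (GNNs) that embed one node at a time can miss relations between two nodes, such as having a neighbor in common. On dynamic graphs, these relations and their timing matter for predicting links. \citet{wang2024} therefore introduced HopeDGN, which embeds node pairs, and measured its expressive power against a color refinement procedure on pairs, the 2-DWL test.

Their main theorem has two halves. Pairs with equal 2-DWL colors have equal embeddings in every Global HopeDGN (their Proposition 4), and pairs with different colors have different embeddings in every injective one (their Proposition 5). The first half is proved by an induction that matches messages. The second is proved by another induction, which builds an injective map from colors to embeddings at every layer. Both inductions leave out a step. To update $(u,v)$ through a node $w$, the test reads the pair $(w,v)$, but the network reads $(v,w)$, and the proofs exchange the two without comment. These pairs generally have different colors, so a further fact about reversal has to be established.

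We avoid maps between colors and embeddings altogether, and keep track only of \emph{where the two inputs agree}. The agreements form a graph on the product of the two node sets. A round of the test prunes this graph by a rule that is visibly monotone and visibly symmetric. Monotonicity gives the upper bound, an injective network follows the very same rule, and symmetry accounts for reversal. Our contributions are the following:
\begin{itemize}
\item We prove both halves of the theorem together, under the original hypotheses and at every depth. The only outside fact used is that two finite multisets are equal exactly when a bijection matches their entries.
\item We give two small examples showing that the symmetries used in the proof, both present in the original setting, cannot be dropped.
\end{itemize}

\section{Related Works}
\paragraph{Dynamic Graph Neural Networks.}
\citet{souza2022} and \citet{walega2024} characterize node-level temporal message passing by one-dimensional Weisfeiler-Lehman (WL) tests. The pair-level model, the test and the theorem considered here are due to \citet{wang2024}. Their Appendices B.4 and B.5 are the closest earlier work, and contain the only previous argument for this theorem that we know of.

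\paragraph{Expressive power of GNNs.}
The pattern of an upper bound followed by a separate injective simulation comes from \citet{xu2019} and \citet{morris2019}. For static graphs, networks modeled on the folklore 2-WL test are studied by \citet{maron2019} and, for links, by \citet{hu2022}. The ideas behind our proof are classical. The pruning rule is one round of the bijective pebble game of \citet{hella1996}, adapted to interaction histories; the game is tied to WL tests through \citet{cai1992}. Graphs on the product of two node sets were used for isomorphism testing by \citet{kozen1978}. Compatibility of pair colors with reversal is a standard feature of the refinement of \citet{wl1968}. What we add is their combination into a single argument for HopeDGN. No result of these papers is assumed.

\section{Preliminaries}
\label{sec:prelim}
All definitions in this section are those of \citet{wang2024}. We fix the current time $t$ and omit it from the notation.

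\paragraph{Dynamic Graph.}
A dynamic graph $\DG$ has a finite node set $\V$, a feature vector $X_u$ for each node, and a finite sequence of events $(u,v,\tau)$, each an interaction between $u$ and $v$ at time $\tau$. The history $A_{uv}$ is the sorted list of times $\tau<t$ at which $u$ and $v$ interacted, padded with $\infty$ to a length common to the graphs being compared. Thus $A_{uv}=A_{vu}$. The list $B_{uv}$ is obtained by replacing each finite entry $\tau$ of $A_{uv}$ by $t-\tau$. Two $B$-lists are equal exactly when the corresponding $A$-lists are.

\paragraph{The 2-DWL test.}
Given a labeling $l$ of ordered node pairs, the test sets $c^{(0)}=l$ and computes
\begin{equation}
\label{eq:test}
\begin{split}
c^{(j+1)}(u,v)&=\HASH\big(c^{(j)}(u,v),\ \oms\phi^{(j)}(u,v,w)\mid w\in\V\cms\big),\\
\phi^{(j)}(u,v,w)&=\big(c^{(j)}(w,v),\ c^{(j)}(u,w),\ A_{wu},\ A_{wv}\big).
\end{split}
\end{equation}
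Here $\oms\cdot\cms$ is a multiset, and $\HASH$ is injective and shared by all inputs.

\paragraph{Global HopeDGN.}
The network sets $h^{(0)}(u,v)=[X_u\|X_v]$ and computes
\begin{equation}
\label{eq:net}
\begin{split}
h^{(j+1)}(u,v)&=\UPD\big(h^{(j)}(u,v),\ \AGG(\oms\psi^{(j)}(u,v,w)\mid w\in\V\cms)\big),\\
\psi^{(j)}(u,v,w)&=\big[\,f_1([h^{(j)}(u,w)\|h^{(j)}(v,w)])\ \big\|\ f_2([B_{uw}\|B_{vw}])\,\big],
\end{split}
\end{equation}
where $\|$ concatenates blocks of fixed lengths. The maps $\UPD$, $\AGG$, $f_1$ and $f_2$ are arbitrary and may depend on the layer. We call the network \emph{injective} if all of them are injective.

\section{Methods}
We first state the theorem (Sec.~\ref{sec:statement}), then describe the graphs used to prove it (Sec.~\ref{sec:agreement}), and lastly examine the role of symmetry (Sec.~\ref{sec:symmetry}). Appendix~\ref{sec:proofs} contains the proofs.

\subsection{Expressive power of HopeDGN}
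\label{sec:statement}
Parts (a) and (b) below are Propositions 4 and 5 of \citet{wang2024}.

\begin{proposition}[Main theorem]
\label{prop:main}
Let $\DG$ and $\DG'$ be dynamic graphs with node sets $\V,\V'$ and features $X,X'$. Assume that, for all $u,v\in\V$ and $u',v'\in\V'$,
\[
l(u,v)=l(u',v')\iff [X_u\|X_v]=[X'_{u'}\|X'_{v'}].
\]
Then, for every time $t$, every $j\geq0$ and all such $u,v,u',v'$:
\begin{enumerate}
\item[(a)] in every Global HopeDGN, $c^{(j)}(u,v)=c^{(j)}(u',v')$ implies $h^{(j)}(u,v)=h^{(j)}(u',v')$;
\item[(b)] in every injective Global HopeDGN, $c^{(j)}(u,v)\neq c^{(j)}(u',v')$ implies $h^{(j)}(u,v)\neq h^{(j)}(u',v')$.
\end{enumerate}
\end{proposition}

Taking $\DG'=\DG$ covers two pairs in one graph. Colors that differ once stay different, so (b) separates the embeddings at all later layers as well.

\subsection{Agreement graphs}
\label{sec:agreement}
We work with directed graphs on $\V\times\V'$, loops allowed, and identify each with its set of arcs. Throughout,
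\[
p=(u,u'),\qquad q=(v,v'),\qquad r=(w,w')
\]
denote vertices. The \emph{agreement graphs} of the colors, the embeddings and the histories are
\begin{align*}
C_j&=\{(p,q): c^{(j)}(u,v)=c^{(j)}(u',v')\},\\
H_j&=\{(p,q): h^{(j)}(u,v)=h^{(j)}(u',v')\},\\
S&=\{(p,q): A_{uv}=A'_{u'v'}\}=\{(p,q): B_{uv}=B'_{u'v'}\}.
\end{align*}
A graph is \emph{symmetric} if it contains $(q,p)$ whenever it contains $(p,q)$. For example, $S$ is symmetric.

\paragraph{Pruning rule.}
Regard a bijection $\pi:\V\to\V'$ as the vertex set $\{(w,\pi(w)):w\in\V\}$. For a graph $E$, put
\begin{equation}
\label{eq:prune}
\Phi(E)=\big\{(p,q)\in E:\ \text{the set }\{r:(p,r),(q,r)\in E\cap S\}\text{ contains a bijection}\big\}.
\end{equation}
So an arc survives when the common out-neighbors of its ends in $E\cap S$ suffice to match $\V$ with $\V'$. Enlarging $E$ preserves this condition, and so does exchanging $p$ and $q$. Hence \emph{$\Phi$ is monotone and sends symmetric graphs to symmetric graphs.}

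\subsection{The role of symmetry}
\label{sec:symmetry}
The proof uses that $C_0$ and $S$ are symmetric. Neither is an added hypothesis. The first follows from the assumption on $l$. The second is the convention $A_{uv}=A_{vu}$, which \citet{wang2024} use when they write the same encoding with $B_{wu}$ and with $B_{uw}$, and when they pass from $A_{wu}$ to $B_{uw}$ in their Appendix B.4. The next proposition is not needed for the main theorem. It shows that neither symmetry can be dropped.

\begin{proposition}
\label{prop:sharp}
(i) If the test and the network both start from the value $X_u$ at the pair $(u,v)$, the conclusion of Proposition~\ref{prop:main}(a) can fail. (ii) If an event $(u,v,\tau)$ is recorded in $A_{uv}$ but not in $A_{vu}$, both conclusions of Proposition~\ref{prop:main} can fail.
\end{proposition}

In (i) we have $C_0=H_0$ but $C_1\not\subseteq H_1$. Thus an induction that remembers only the correspondence between colors and embeddings, as the original two do, is incomplete.

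\section{Conclusions}
The 2-DWL test and an injective Global HopeDGN start from the same agreement graph and prune it by the same rule, while an arbitrary Global HopeDGN keeps at least the arcs that the test keeps. This observation replaces two inductions, a layerwise construction of injective maps and a missing reversal argument by one induction. Like the original theorem, it concerns the global network, and makes no claim about the local variant or its Transformer implementation.

\appendix
\section{Proof of Propositions}
\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:main}}
In terms of agreement graphs, the proposition reads: \emph{$C_j\subseteq H_j$, with equality if the network is injective.}

\begin{proof}
We show this, together with the symmetry of $C_j$, by induction on $j$.

[Base Case]: Both $C_0$ and $H_0$ consist of the arcs $(p,q)$ with $X_u=X'_{u'}$ and $X_v=X'_{v'}$. This condition is symmetric in $p$ and $q$.

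[Inductive Step]: Since $C_j$ and $S$ are symmetric, Eqs.~\eqref{eq:test} and \eqref{eq:net} give
\begin{align}
(p,r),(q,r)\in C_j\cap S\quad&\Longleftrightarrow\quad \phi^{(j)}(u,v,w)=\phi^{(j)}(u',v',w'),\label{eq:phi}\\
(p,r),(q,r)\in H_j\cap S\quad&\Longrightarrow\quad \psi^{(j)}(u,v,w)=\psi^{(j)}(u',v',w').\label{eq:psi}
\end{align}
Two multisets indexed by $\V$ and $\V'$ are equal exactly when the set of $r=(w,w')$ at which their entries agree contains a bijection. Therefore
\[
\boxed{\,C_{j+1}=\Phi(C_j)\subseteq\Phi(H_j)\subseteq H_{j+1}.\,}
\]
The equality holds by \eqref{eq:phi} and the injectivity of $\HASH$, and it shows that $C_{j+1}$ is symmetric. The first inclusion is monotonicity. The second holds because, on an arc of $\Phi(H_j)$, the old embeddings agree and, by \eqref{eq:psi}, so do the multisets of messages.

If the network is injective, both inclusions are equalities. For the first, $C_j=H_j$. For the second, injectivity of $\UPD$ and $\AGG$ forces the old embeddings and the multisets of messages to agree on every arc of $H_{j+1}$, and injectivity of $f_1$ and $f_2$ makes \eqref{eq:psi} an equivalence.
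\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}
We need one counterexample for the modified initialization and one for one-sided histories.

\begin{proof}
In both examples $\DG'=\DG$ and the network is injective.

(i) Take two nodes $a,b$ with $X_a\neq X_b$ and no events. Neither $c^{(0)}(u,v)$ nor $\phi^{(0)}(u,v,w)$ depends on $v$, so $c^{(1)}(a,a)=c^{(1)}(a,b)$. Every message $\psi^{(0)}(u,v,w)$ begins with $f_1([X_u\|X_v])$, so $h^{(1)}(a,a)\neq h^{(1)}(a,b)$.

(ii) Take three nodes $a,b,z$ with equal features and one event $(a,b,\tau)$ with $\tau<t$. Then $A_{ab}$ is the only history with a finite entry. At the pair $(x,x)$, the first round of the test reads the column $(A_{wx})_w$, while the first layer of the network reads the row $(B_{xw})_w$. Hence
\[
c^{(1)}(a,a)=c^{(1)}(z,z)\neq c^{(1)}(b,b),\qquad
h^{(1)}(a,a)\neq h^{(1)}(z,z)=h^{(1)}(b,b).
\]
The pairs $(a,a)$ and $(z,z)$ violate (a), and the pairs $(b,b)$ and $(z,z)$ violate (b).
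\end{proof}

\end{document}
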